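# On the Critical Dimension of Stochastic Gradient Descent with Delayed Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Orabona proposed leaving the current stochastic gradient out of the AdaGrad stepsizes, so that the update is unbiased. Their guarantees require light-tailed noise. We determine how many moments of the noise these stepsizes need in order to approach stationarity on smooth non-convex functions. For the coordinate-wise stepsizes, the answer is an explicit threshold that depends on the dimension. Above it, the best gradient vanishes at a polynomial rate, without any tuning. At or below it, the function values and the gradients can tend to infinity almost surely. In particular, for the usual square-root stepsizes, **finite variance is sufficient if and only if the dimension is at most four**. We also find the exact exponent of the rate of the global stepsize. Under finite variance, the delay slows the best squared gradient from $T^{-1/2}$ to $T^{-1/4}$, up to logarithmic factors.

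## 1 INTRODUCTION

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) sets the stepsizes of Stochastic Gradient Descent (SGD) from all the stochastic gradients seen so far, including the current one. The stepsize is therefore correlated with the vector that it multiplies. Li and Orabona (2019) showed that the expected update can then point uphill, and they removed this bias by delaying the stepsizes by one iteration.

We treat their global and coordinate-wise stepsizes together. Split the $d$ coordinates into $k$ blocks, and let $g_{t,j}$ be block $j$ of the stochastic gradient at $x_t$. The method is

$$
x_{t+1,j}=x_{t,j}-\eta_{t,j}\,g_{t,j},\qquad
\eta_{t,j}=\frac{\alpha}{S_{t-1,j}^{\,p}},\qquad
S_{t,j}=\beta+\sum_{i=1}^{t}\|g_{i,j}\|^2, \tag{1}
$$

where $\alpha,\beta>0$ and $p=\frac12+\epsilon\in[\frac12,1)$. The global stepsize is the case $k=1$, and the coordinate-wise one is $k=d$.

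The analysis of Li and Orabona assumes bounded or sub-Gaussian noise. Plain SGD needs only finite variance, and so does AdaGrad without the delay, in every dimension (Wang et al., 2023). One might expect the stronger assumption to be an artifact of the proofs. We ask two questions: 1) How many moments does (1) need in order to find approximate stationary points at all? 2) When it finds them, how much does the delay slow it down?

Our answers are the following.

- In Section 5, we show that for $k\ge2$ a bounded moment of order $q\ge2$ guarantees $\liminf_t\|\nabla f(x_t)\|=0$ on smooth functions *if and only if*
$$q>\frac{2}{1-p}\cdot\frac{k-1}{k}\cdot(2pk)^{-1/(k-1)} .$$
For smooth Lipschitz functions, the threshold is exactly half as large. It does not depend on $\alpha$ or $\beta$ in either case.
- In Section 6, we give upper and lower bounds with the same exponent for the global stepsize, for all $q$ and $p$. We also find the best exponent that the coordinate-wise stepsizes attain in all dimensions.

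Section 2 reviews earlier work, Section 3 states the assumptions, and Section 4 explains why the dimension matters.

## 2 RELATED WORK

For the global stepsize, Li and Orabona (2019) bound the best squared gradient by $\tilde O(T^{-(1-p)})$, assuming sub-Gaussian noise and a small initial stepsize. Their asymptotic statements assume a Lipschitz function, bounded noise and $\epsilon>0$, and they ask whether the bound on the noise can be relaxed. Li and Orabona (2020) treat delayed coordinate-wise stepsizes with momentum, again under sub-Gaussian noise. The same delay is used in variants of Adam (Savarese et al., 2021; Taniguchi et al., 2024).

Without the delay, the rate $\tilde O(T^{-1/2})$ holds under second-moment assumptions, both for the global stepsize (Ward et al., 2019; Faw et al., 2022) and for the coordinate-wise one (Wang et al., 2023). Liu (2026) proves convergence with any $q>4/3$ moments. For i.i.d. additive noise and the average squared gradient, Jiang (2027) finds the sharp condition $q\ge6/5$. Neither condition involves the dimension.

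The closest negative result is due to Chezhegov et al. (2025). They observe that a delayed stepsize cannot react to a rare large gradient, and they place one at the final iteration to force a polynomial dependence on the failure probability. They also note non-convergence under infinite variance, and they prove guarantees for clipped variants. Our lower bounds start from the same observation. However, our divergent example is a single problem with finite variance, on which the method fails with probability one.

Two other ingredients have precedents. Lifting the iterate and then making it descend a long gentle slope is a known device for lower bounds (e.g., Yang et al., 2023; Jiang, 2027). Our threshold also contains the constant $(m+1)^{(m+1)/m}/m$, the optimal acceleration ratio for scheduling contract algorithms on $m$ processors (Bernstein et al., 2002; López-Ortiz et al., 2014). Lemma 2 is a finite-range variant of their lower bound, with an extra parameter. We prove it directly.

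## 3 PROBLEM SET-UP

**Notation.** Norms are Euclidean. We write $g_t=g(x_t,\xi_t)$, where the $\xi_t$ are i.i.d., and

$$v_t=\nabla f(x_t),\qquad \zeta_t=g_t-v_t,\qquad \gamma_T=\min_{1\le t\le T}\|v_t\|^2 .$$

A second subscript selects a block. Constants $C$ may change from line to line. They may depend on $k$, on the parameters of the method and of the assumptions, and on $f(x_1)-f^\star$. They never depend on the horizon $T$ or on the failure probability $\delta$.

**Setting and Assumptions.** The function $f:\mathbb R^d\to\mathbb R$ has a finite infimum $f^\star$. For a real number $q\ge2$, we consider these conditions.

- **(H1)** $\nabla f$ is $M$-Lipschitz.
- **(H2)** $f$ is $L$-Lipschitz.
- **(H3)** $\mathbb E_\xi[g(x,\xi)]=\nabla f(x)$ for all $x$.
- **(H4)** $\mathbb E_\xi\|g(x,\xi)-\nabla f(x)\|^q\le\sigma^q$ for all $x$.

A *problem* is a triple $(f,g,x_1)$. The class $\mathcal P_2$ consists of the problems satisfying (H1), (H3) and (H4). The class $\mathcal P_1$ consists of those that also satisfy (H2). The index $\nu\in\{1,2\}$ of $\mathcal P_\nu$ records that a long step of length $R$ can raise $f$ by about $R^\nu$.

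The critical number of moments is

$$
q^\star=\frac{\nu}{1-p}\cdot\frac{k-1}{k}\cdot(2pk)^{-1/(k-1)}\quad\text{for }k\ge2,
\qquad q^\star=0\quad\text{for }k=1. \tag{2}
$$

Dividing $f$ and $g$ by $\sqrt\beta$ and replacing $(\alpha,\beta)$ with $(\alpha\beta^{1/2-p},1)$ leaves the iterates unchanged. Hence **all proofs take $\beta=1$**, so that $S_{t,j}\ge1$ and $\eta_{t,j}\le\alpha$.

## 4 WHAT AN UNBIASED UPDATE COSTS

This section is informal, and the proofs use only its notation.

Suppose that a coordinate with accumulator $S$ receives a noise value of large size $G$. Standard AdaGrad moves it by at most $\alpha$. The delayed method moves it by $R\approx G/S^p$, which can raise $f$ by $R^\nu$. Descending from that height along a constant slope takes about $R^{\nu/(1-p)}$ iterations. In this time, (H4) allows a new noise value of size $R^{\kappa_0}$, where

$$\kappa_0=\frac{\nu}{q(1-p)} .$$

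Each jump can thus buy the time needed for a larger one.

However, a coordinate that has just jumped has a large accumulator, and so does the coordinate along which the method descends. This leaves $m=k-1$ coordinates that can take turns. If they do, the logarithms $s_n$ of the successive noise values satisfy

$$s_{n+1}\approx\kappa_0\,(s_n-2p\,s_{n-m}).$$

This recursion has a solution $s_n=\lambda^n$ with $\lambda>1$ exactly when $\kappa_0$ is at least

$$
\kappa^\star=\min_{\lambda>(2p)^{1/m}}\frac{\lambda^{m+1}}{\lambda^m-2p}=\frac{m+1}{m}\,\bigl(2p(m+1)\bigr)^{1/m}. \tag{3}
$$

The condition $\kappa_0\ge\kappa^\star$ is the same as $q\le q^\star$. In the next section, we realize this cascade on a fixed problem and show that nothing can prevent convergence when $q>q^\star$.

## 5 ALMOST SURE CONVERGENCE AND DIVERGENCE

We begin with the positive result.

**Theorem 1.** *Let $q\ge2$ and $q>q^\star$. There is $\rho>0$, depending only on $(k,p,q,\nu)$, with the following property. For every problem in $\mathcal P_\nu$ and all $\alpha,\beta>0$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

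$$\gamma_T\le \frac{C\ln(eT/\delta)}{\delta\,T^{\rho}} .$$

*Furthermore, $\liminf_{t\to\infty}\|\nabla f(x_t)\|=0$ almost surely.*

The condition cannot be weakened, even to equality.

**Theorem 2.** *Let $2\le q\le q^\star$. For all $\alpha,\beta,M,L,\sigma>0$ and $\delta\in(0,1)$, there is a problem in $\mathcal P_\nu$, with $f\in C^\infty$ and $\min f=0$, on which almost surely*

$$f(x_t)\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\|\nabla f(x_t)\|>0 .$$

*If $\nu=2$, then $\|\nabla f(x_t)\|\to\infty$ almost surely. In both cases, with probability at least $1-\delta$, every iterate satisfies $\|\nabla f(x_t)\|\ge\mu$, where $\mu>0$ does not depend on $\delta$.*

The threshold increases strictly with $k$ and tends to $\nu/(1-p)$. For coordinate-wise stepsizes with $\epsilon=0$ and $\nu=2$, it is $4(d-1)d^{-d/(d-1)}$:

| $d$ | 2 | 3 | 4 | 5 | 13 | 14 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
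| $q^\star$ | 1 | 1.54 | 1.89 | 2.14 | 2.98 | 3.03 | 3.78 | 4 |

**Corollary 1.** *For the coordinate-wise stepsizes, consider the guarantee that $\liminf_t\|\nabla f(x_t)\|=0$ almost surely on every problem of a class.*

1. *On $\mathcal P_2$ with $\epsilon=0$ and finite variance, it holds if and only if $d\le4$.*
2. *On $\mathcal P_2$ with $\epsilon=0$, it holds in every dimension if and only if $q\ge4$.*
3. *On $\mathcal P_1$ with finite variance, it holds in every dimension if and only if $\epsilon=0$.*

So there is a five-dimensional problem on which AdaGrad has its usual rate, while delaying its stepsizes by one iteration sends the gradients to infinity. The third item shows that $\epsilon>0$, which was introduced to obtain almost sure convergence, can prevent it when the noise is unbounded.

The proofs rest on three lemmas, which are proved in the Appendix. Call a pair $(t,j)$ an *outlier* if

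$$\|g_{t,j}\|^2>S_{t-1,j}\qquad\text{and}\qquad\|\zeta_{t,j}\|\ge\|v_{t,j}\| .$$

Let $H_t$ be the maximum of $1$ and of the ratios $S_{i,j}/S_{i-1,j}^{2p}$ over all outliers $(i,j)$ with $i\le t$. The first lemma says that slow progress requires a long outlier step.

**Lemma 1.** *Take a problem in $\mathcal P_\nu$, and allow arbitrary initial accumulators $S_{0,j}\ge1$, on which $C$ may depend. Let $\gamma=\min(1,\gamma_T)$ and $\Lambda=C\ln(eT/\delta)/\delta$, with $C\ge e$ large enough. With probability at least $1-\delta$, for all $1\le t\le T$:*

- *(a) $S_{t,j}\le\Lambda t^{2/q}$ whenever $(t,j)$ is an outlier;*
- *(b) $\gamma t\le\Lambda\max_jS_{t-1,j}$;*
- *(c) $\gamma t^{1-p}\le\Lambda^2H_t^{\nu/2}$.*

The second lemma limits how long outliers can keep supplying such steps. Say that an interval $(w,u)$ with $0<w<u$ *serves* the number $\ell$ if $u\le\ell\le\kappa(u-2pw)$.

**Lemma 2.** *Let $m\ge1$ and $1<\kappa<\kappa^\star$, with $\kappa^\star$ as in (3). Take a finite family of open intervals such that no point lies in more than $m$ of them. If $0<\ell_0<\ell_1$ and every $\ell\in[\ell_0,\ell_1]$ is served by some interval of the family, then $\ell_1\le K\ell_0$. The constant $K\ge1$ depends only on $(m,p,\kappa)$.*

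The third lemma supplies the functions for all our lower bounds. Write $x=(y,z)\in\mathbb R\times\mathbb R^m$.

**Lemma 3.** *Given $M,L>0$, the following holds for every sufficiently small $\mu>0$. Take a finite or infinite sequence of radii $R_n\ge1$ with $R_{n+1}\ge8R_n$, and slopes $0<a_n\le\mu R_n^{\nu-1}$. Define the widths and terraces*

$$W_n=\mu R_n^\nu/a_n,\qquad \mathcal T_n=\{(y,z):\tfrac34R_n\le\|z\|\le\tfrac54R_n\}.$$

*There is $f\in C^\infty$ with $\min f=0$ that satisfies (H1), and also (H2) if $\nu=1$, such that on $\mathcal T_n$:*

- *$\nabla_zf=0$ and $0\le\partial_yf\le2a_n$;*
- *$\partial_yf=0$ for $y\le-2W_n$;*
- *$f=2\mu R_n^\nu+a_ny$ for $|y|\le W_n$.*

**Proof of Theorem 1.** Since $\gamma_T\le\max(1,\|v_1\|^2)\,\gamma$, it suffices to bound $\gamma$. For $k=1$, the bound is proved directly from Lemma 1 in Section 6.1. (The inequality $\gamma\le\Lambda^4T^{-r}$ obtained there gives $\gamma\le\gamma^{1/4}\le\Lambda T^{-r/4}$.)

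Let $k\ge2$ and $m=k-1$. As $q>q^\star$, we can fix $\kappa$ with $\max(1,\kappa_0)<\kappa<\kappa^\star$. Work on the event of Lemma 1, assume $\gamma>0$, and put $h=\ln(\Lambda/\gamma)\ge1$. To each outlier $(t,j)$ with $t\le T$, associate

$$w=\ln S_{t-1,j}+2h,\qquad u=\ln S_{t,j}.$$

Our family consists of the intervals $(w,u)$ for which $w<u$.

*No point lies in more than $k-1$ intervals.* Intervals from the same block are disjoint. Suppose that $\ell$ lies in one interval from each block, and let $(t,j)$ be an earliest one among these $k$ outliers. Accumulators are nondecreasing, so $\ln S_{t-1,j'}<\ell-2h$ for every block $j'$. By (b), $\ln t<\ell-h$. By (a) and $q\ge2$, we get $\ln S_{t,j}\le h+\ln t<\ell$. This contradicts the fact that $\ell$ lies in the interval of $(t,j)$.

*All large levels are served.* Since $\kappa>\kappa_0$, there is $K_1\ge2$, depending only on $\kappa$ and $\kappa_0$, such that

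$$\frac{\ell-2h}{\kappa_0}-8h\ge\frac{\ell}{\kappa}\qquad\text{for all }\ell\ge K_1h .$$

Let $\ell_0=K_1h$ and $\ell_1=\frac2q\ln T$. Given $\ell\in[\ell_0,\ell_1]$, set $t=\lfloor e^{q(\ell-h)/2}\rfloor\in[1,T]$. By (a), all outliers up to time $t$ have $u\le\ell$. Also $\ln t\ge q(\ell-2h)/2$, so (c) gives

$$\ln H_t\ge\frac2\nu\bigl((1-p)\ln t-2h\bigr)\ge\frac{\ell-2h}{\kappa_0}-4h\ge\frac\ell\kappa+4h .$$

In particular, $H_t>1$ is attained by an outlier. For this outlier,

$$u-2pw=\ln H_t-4ph\ge\ell/\kappa>0 .$$

Its interval therefore belongs to the family and serves $\ell$.

Lemma 2 now yields $\frac2q\ln T\le KK_1h$, an inequality that also holds if $\ell_1\le\ell_0$. Equivalently, $\gamma\le\Lambda T^{-\rho}$ with $\rho=2/(qKK_1)$.

For the last claim, $\gamma_T$ is nonincreasing and tends to zero in probability, so $\inf_t\|v_t\|=0$ almost surely. Conditionally on its first $s$ steps, the rest of the run is again a run of (1), with a new starting point and new initial accumulators. Lemma 1 allows this. Hence $\inf_{t>s}\|v_t\|=0$ almost surely for every $s$. ∎

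**Proof of Theorem 2.** Select one coordinate from each block, and let the function and the noise ignore the others. We may thus assume $d=k=m+1$, with coordinate-wise stepsizes.

*The function.* Let $\lambda=(2pk)^{1/m}>1$, and fix $\mu$ as in Lemma 3. For $n\ge n_0$, set

$$R_n=\frac\alpha2\exp(m\lambda^n-m),\qquad a_n=\mu n^{\nu-1}.$$

Take $n_0\ge1$ so large that, for all $n\ge n_0$,

$$\lambda^n\ge n,\qquad R_n\ge\max(n,\alpha,\alpha\sigma),\qquad R_{n+1}\ge8R_n,\qquad 2W_n+2\alpha a_n\le W_{n+1}/2 .$$

Let $f$ be given by Lemma 3. Start at $x_1=(0,R_{n_0}e_1)$, where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

*The noise.* For $n>n_0$, define recursively

$$B_n=1+\sum_{\substack{n_0<i<n\\ i\equiv n\ (\mathrm{mod}\ m)}}G_i^2,\qquad G_n=\frac{R_nB_n^p}{\alpha},\qquad \pi_n=\Bigl(\frac{\sigma}{G_n}\Bigr)^q\le1 .$$

Let $j(n)\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. On $\mathcal T_{n-1}$, the noise equals $(0,\pm G_ne_{j(n)})$ with probability $\pi_n/2$ for each sign, and zero otherwise. Outside the terraces it is zero. Then (H3) and (H4) hold.

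We claim that

$$G_n\le\exp(k\lambda^n-n). \tag{4}$$

For $n\le n_0+m$, we have $B_n=1$, and (4) follows from $\lambda^n\ge n$. For every $n>n_0$, we have $G_n^2\ge B_n$, and so $B_{n+m}=B_n+G_n^2\le2G_n^2$. For $n>n_0+m$, induction and $\lambda^m=2pk$ then give

$$G_n\le\frac2\alpha R_nG_{n-m}^{2p}\le\exp\bigl(m\lambda^n-m+\lambda^n-2p(n-m)\bigr)\le\exp(k\lambda^n-n).$$

*The motion of $z$.* On a terrace, $z$ and its accumulators change only when the noise is nonzero. By induction, when this happens on $\mathcal T_{n-1}$, the accumulator of $z_{j(n)}$ equals $B_n$. Hence $z$ moves by exactly $R_n$. Before the move, $\|z\|\le\frac54R_{n-1}\le R_n/4$, so the new iterate lies on $\mathcal T_n$. The run therefore visits all terraces in order. The number $\tau_n$ of iterations on $\mathcal T_n$ is geometric with parameter $\pi_{n+1}$.

*The motion of $y$.* This coordinate never increases. On $\mathcal T_n$, it moves only if $y>-2W_n$, and then by at most $2\alpha a_n$. By induction and the choice of $n_0$, the run always enters $\mathcal T_n$ with $|y|\le W_n/2$.

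While $|y|\le W_n$, the $y$-component of the stochastic gradient equals $a_n\ge\mu$. So $N$ such iterations move $y$ by at most

$$\alpha a_n\sum_{i=0}^{N-1}(1+i\mu^2)^{-p}\le C_1a_nN^{1-p},$$

where $C_1$ depends only on $(\alpha,\mu,p)$. Put $T_n=\bigl(W_n/(2C_1a_n)\bigr)^{1/(1-p)}$. If $\tau_n\le T_n$, then every iterate on $\mathcal T_n$ has $|y|\le W_n$, and hence

$$\|\nabla f(x_t)\|=\mu n^{\nu-1},\qquad f(x_t)\ge\mu R_n^\nu . \tag{5}$$

*The jumps arrive in time.* By (4) and $W_n/a_n\ge R_n^\nu/(\mu n^2)$,

$$\ln(\pi_{n+1}T_n)\ge\Bigl(\frac{\nu m}{1-p}-qk\lambda\Bigr)\lambda^n+qn-\frac{2\ln n}{1-p}-C_2,$$

where $C_2$ does not depend on $n$ or $n_0$. The coefficient of $\lambda^n$ is nonnegative precisely when $q\le q^\star$. After increasing $n_0$, we therefore have $\pi_{n+1}T_n\ge n+1$ for all $n\ge n_0$, and

$$\mathbb P(\tau_n>T_n)\le\exp(1-\pi_{n+1}T_n)\le e^{-n}.$$

By the Borel–Cantelli lemma, almost surely (5) holds on all but finitely many terraces. It holds on all of them with probability at least $1-2e^{-n_0}$, which exceeds $1-\delta$ for large $n_0$. ∎

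## 6 CONVERGENCE RATES

The exponent in Theorem 1 is not optimized. We now find the exact exponent in the two extreme cases: a single block, and arbitrarily many.

### 6.1 Upper Bounds

**Theorem 3.** *Take a problem in $\mathcal P_\nu$ and any $\alpha,\beta>0$. Let $\Lambda=C\ln(eT/\delta)/\delta$. With probability at least $1-\delta$,*

$$\gamma_T\le\Lambda^4\,T^{-\frac{(1-p)q}{q+\nu}}\quad\text{if }k=1,
\qquad\qquad
\gamma_T\le\Lambda^3\,T^{-\left(1-p-\frac\nu q\right)}\quad\text{for every }k .$$

**Remark.** As $q\to\infty$, both exponents tend to $1-p$, the exponent that Li and Orabona (2019) obtain under sub-Gaussian noise. Their condition $2\alpha M<\beta^p$ is not needed here.

**Proof.** As before, it suffices to bound $\gamma$ on the event of Lemma 1, and we may assume $\gamma>0$. By (a), $H_T\le\Lambda T^{2/q}$. Then (c) gives the second bound.

If $k=1$, then (a), (b) and $2/q\le1\le2p$ show that every outlier satisfies

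$$\frac{S_{t,1}}{S_{t-1,1}^{2p}}\le\Lambda\Bigl(\frac{\Lambda S_{t-1,1}}{\gamma}\Bigr)^{2/q}S_{t-1,1}^{-2p}\le\Lambda^2\gamma^{-2/q}.$$

So $H_T\le\Lambda^2\gamma^{-2/q}$, and (c) yields $\gamma^{1+\nu/q}\le\Lambda^4T^{-(1-p)}$. This implies the first bound. ∎

### 6.2 Lower Bounds

Define the strictly increasing sequence

$$\theta_0=1,\qquad \theta_n=\frac{1+\nu\theta_{n-1}/q}{1-p}.$$

**Theorem 4.** *Let $d\ge2$ and $m=\max(1,k-1)$. For all $\alpha,\beta,M,L,\sigma,\Delta>0$, there is $c_0>0$ with the following property. For every sufficiently large $T$, some problem in $\mathcal P_\nu$ with $f(x_1)-f^\star\le\Delta$ satisfies*

$$\mathbb P\bigl(\gamma_T\ge c_0\,T^{-1/\theta_m}\bigr)\ge\tfrac12 .$$

**Remark.** We have $1/\theta_1=(1-p)q/(q+\nu)$. So, at constant confidence, the first bound of Theorem 3 is tight up to logarithms. With finite variance and $\epsilon=0$, the rate of the global stepsize is $T^{-1/4}$ on smooth functions and $T^{-1/3}$ on smooth Lipschitz functions. No finite number of moments restores $T^{-1/2}$.

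Moreover, $1/\theta_m\to\max(0,1-p-\nu/q)$ as $m\to\infty$. Thus no exponent larger than this limit is valid in all dimensions.

**Proof.** Select one coordinate from each block, or two coordinates if $k=1$, and write them as $(y,z)\in\mathbb R\times\mathbb R^m$. Fix $\mu\le\Delta/2$ as in Lemma 3, and a small constant $c\le\min(1/7,\mu/\alpha)$. All terraces have the same slope $a$, which will tend to zero.

Set $R_0=1$ and $T_0=\lfloor c/a^2\rfloor$. For $1\le n\le m$, set

$$\pi_n=\frac{\ln(4m)}{T_{n-1}},\qquad G_n=\frac\sigma2\,\pi_n^{-1/q},\qquad R_n=\alpha G_n,\qquad T_n=\Bigl\lfloor c\,(R_n^\nu/a^2)^{1/(1-p)}\Bigr\rfloor .$$

By induction, $T_n=\Theta(a^{-2\theta_n})$ and $R_n=\Theta(a^{-2\theta_{n-1}/q})$ as $a\to0$. For small $a$, we thus have $\pi_n\le1$, $R_n\ge10R_{n-1}$ and $a\le\min(\mu,\sigma/8)$. Take $f$ from Lemma 3 and $x_1=(0,e_1)$, so that $f(x_1)=2\mu\le\Delta$.

For $1\le n\le m$, the noise in $z$ on $\mathcal T_{n-1}$ is $\pm G_ne_n$ with probability $\pi_n/2$ for each sign. The noise in $y$ on $\mathcal T_n$ is an independent uniform sign times $\sigma/2$. There is no other noise. Then (H3) holds, and (H4) follows from Minkowski's inequality.

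Say that stage $n$ *succeeds* if both of the following hold:

- $|y|\le W_n$ before and after each of the first $T_n$ steps taken from $\mathcal T_n$, or each such step if there are fewer;
- if $n<m$, one of these steps lands on $\mathcal T_{n+1}$.

We bound the probability that a stage fails, given that the earlier ones succeeded.

*The first requirement.* In stage $0$, it holds because $\alpha aT_0\le\mu/a=W_0$. A stage $n\ge1$ starts with $|y|\le W_{n-1}\le W_n/2$. On $\mathcal T_n$, the $y$-component of every stochastic gradient has magnitude at least $\sigma/4$. So the first $T_n$ stepsizes applied to $y$ on this terrace sum to at most

$$\alpha\sum_{i=0}^{T_n-1}\bigl(1+i\sigma^2/16\bigr)^{-p}\le C_3\,c^{1-p}\frac{R_n^\nu}{a^2}\le\frac{W_n}{8a}.$$

Here $C_3$ depends only on $(\alpha,\sigma,p)$, and we choose $c$ small enough for the last inequality. The true gradients therefore move $y$ by at most $W_n/4$. The noise contributes a stopped martingale with variance at most $\alpha\sigma^2W_n/(8a)$. By Doob's inequality, its magnitude exceeds $W_n/4$ at some time with probability at most $2\alpha\sigma^2/(\mu R_n^\nu)$. This tends to zero with $a$.

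*The second requirement.* A jump occurs within $T_n$ steps except with probability at most $e^{-\pi_{n+1}T_n}=1/(4m)$. If $k\ge2$, it hits a coordinate whose accumulator is still $1$, so its length is $R_{n+1}$. If $k=1$, then $n=0$ and the accumulator is at most $1+c\le8/7$, so its length lies in $[\frac78R_1,R_1]$. Before the jump, $\|z\|\le R_{n+1}/8$. In both cases it lands on $\mathcal T_{n+1}$.

For small $a$, all stages succeed with probability at least $1/2$. On that event, the first $T_m$ iterates all have gradient norm $a$. Finally, take $a^2=c_0T^{-1/\theta_m}$, with $c_0$ small enough that $T_m\ge T$. ∎

## 7 DISCUSSION AND FUTURE WORK

Including the current gradient in the AdaGrad stepsize biases the update, but it also bounds the length of each step. The delay removes both effects. For the global stepsize, losing the bound costs a power of $T$. For the coordinate-wise stepsizes, it can cost convergence itself, and (2) says exactly when. Since the threshold depends only on the number of blocks, it also applies to layer-wise stepsizes.

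Our positive results concern the best iterate and the lower limit of the gradients, and we make no claim of last-iterate convergence. Our lower bounds use non-convex functions and noise whose law depends on the query point, as (H3) and (H4) permit. They do not settle the convex case or the case of i.i.d. additive noise. The exact exponent for a fixed $k\ge2$ above the threshold also remains open.

## A Appendix

### A.1 Proof of Lemma 1

We use the inequality of Dubins and Savage (1965). If $N_t$ is a square-integrable martingale with $N_0=0$ and predictable quadratic variation $\langle N\rangle_t$, then for all $a,b>0$,

$$\mathbb P\bigl(\exists t:\ N_t\ge a+b\langle N\rangle_t\bigr)\le\frac1{1+ab}. \tag{6}$$

The martingales below are square-integrable, because the stepsizes are bounded, $\nabla f$ grows at most linearly, and the noise has conditional variance at most $\sigma^2$.

Put $\Gamma=\ln(eT/\delta)$ and

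$$V_t=\sum_{i\le t}\|v_i\|^2,\qquad Z_t=\sum_{i\le t}\|\zeta_i\|^2,\qquad U_t=\sum_jS_{t,j},\qquad D_t=\sum_{i\le t}\sum_j\eta_{i,j}\|v_{i,j}\|^2 .$$

Each of the following events has probability at least $1-\delta/3$:

$$\sum_{t\le T}\frac{\|\zeta_t\|^q}{t}\le\frac{3\sigma^q\Gamma}{\delta}, \tag{7}$$

$$-2\sum_{i\le t}\langle v_i,\zeta_i\rangle\le\frac{V_t}2+\frac{24\sigma^2}\delta\quad\text{for all }t, \tag{8}$$

$$-\sum_{i\le t}\sum_j\eta_{i,j}\langle v_{i,j},\zeta_{i,j}\rangle\le\frac{D_t}2+\frac{6\alpha\sigma^2}\delta\quad\text{for all }t. \tag{9}$$

Indeed, (7) follows from Markov's inequality. The left sides of (8) and (9) are martingales with predictable quadratic variations at most $4\sigma^2V_t$ and $\alpha\sigma^2D_t$, so (6) applies. The rest of the proof is deterministic, on the intersection of these events.

**Part (a).** By (7), $q\ge2$ and $\|\zeta\|^2\le1+\|\zeta\|^q$, for $t\le T$ we have

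$$\|\zeta_t\|^2\le C(\Gamma/\delta)\,t^{2/q},\qquad Z_t\le C(\Gamma/\delta)\,t. \tag{10}$$

An outlier satisfies $S_{t,j}\le2\|g_{t,j}\|^2\le8\|\zeta_t\|^2$. This proves (a), and also $H_t\le1+8Z_t$.

**Part (b).** From $\|g_i\|^2\ge\|v_i\|^2+2\langle v_i,\zeta_i\rangle$ and (8), we get $U_t\ge V_t/2-24\sigma^2/\delta$. Therefore

$$\gamma t\le1+V_{t-1}\le1+2U_{t-1}+48\sigma^2/\delta\le(C/\delta)\max_jS_{t-1,j}.$$

**Part (c).** Let $s_{i,j}=\eta_{i,j}\|g_{i,j}\|$, and let $O_i$ be the set of blocks $j$ for which $(i,j)$ is an outlier. Then

$$f(x_{i+1})\le f(x_i)+\langle v_i,x_{i+1}-x_i\rangle+\frac M2\sum_{j\notin O_i}s_{i,j}^2+C\sum_{j\in O_i}s_{i,j}^\nu . \tag{11}$$

For $\nu=2$, this is the descent inequality for smooth functions. For $\nu=1$, write the step as $r'+r''$, where $r''$ is its part in the blocks of $O_i$. Apply the descent inequality to $r'$. Then use $f(x_{i+1})\le f(x_i+r')+L\|r''\|$ and $-\langle v_i,r''\rangle\le L\|r''\|$.

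Sum (11) over $i\le t$. By (9), the linear terms sum to at most $-D_t/2+6\alpha\sigma^2/\delta$. We divide the remaining terms into four groups.

1. *Pairs with $\|g_{i,j}\|^2\le S_{i-1,j}$.* Here
$$s_{i,j}^2\le\alpha^2\|g_{i,j}\|^2/S_{i-1,j}\le2\alpha^2\ln(S_{i,j}/S_{i-1,j}).$$
These pairs contribute at most $C\ln U_t$ in total. Every other pair at least doubles its accumulator.

2. *Outliers.* There are at most $k\log_2U_t$ of them, and each has $s_{i,j}^2\le\alpha^2H_t$. They contribute at most $CH_t^{\nu/2}\ln U_t$.

3. *Remaining pairs with $\eta_{i,j}\le1/(8M)$.* A pair outside the first two groups has $\|g_{i,j}\|\le2\|v_{i,j}\|$, so $\frac M2s_{i,j}^2\le2M\eta_{i,j}^2\|v_{i,j}\|^2$. This group contributes at most $D_t/4$.

4. *Remaining pairs with $\eta_{i,j}>1/(8M)$.* Each at least doubles an accumulator that lies in $[1,(8M\alpha)^{1/p}]$, so the whole run has at most $C$ of them. Smoothness gives $\|v_i\|^2\le2M(f(x_i)-f^\star)$. Hence each contributes at most $4M^2\alpha^2(f(x_i)-f^\star)$.

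Thus $Y_t=f(x_{t+1})-f^\star+D_t/4$ satisfies, for $0\le t\le T$,

$$Y_t\le A_t+\sum_{i=1}^tc_iY_{i-1},\qquad A_t=C\bigl(1/\delta+H_t^{\nu/2}\ln(eU_t)\bigr),$$

where $c_i\ge0$ and $\sum_ic_i\le C$. Since $A_t$ is nondecreasing, induction gives $Y_t\le A_t\prod_{i\le t}(1+c_i)\le CA_t$. Also $D_t\ge\alpha V_t/U_t^p$, so

$$\frac{V_t}{U_t^p}\le C\bigl(1/\delta+H_t^{\nu/2}\ln(eU_t)\bigr). \tag{12}$$

Next we bound the logarithm. We have $U_t\le U_0+2Z_t+2V_t$, so either $U_t\le2U_0+4Z_t$ or $V_t\ge U_t/4$. In the second case, combine (12) with $H_t\le1+8Z_t$ and $\ln(eU_t)\le CU_t^{(1-p)/2}$ to obtain

$$U_t^{(1-p)/2}\le C(1/\delta+Z_t).$$

In both cases, (10) gives $\ln(eU_t)\le C\Gamma$.

Finally, $V\mapsto V/(U_0+2Z_t+2V)^p$ is increasing, $V_t\ge\gamma t$, and $\gamma\le1$. By (10) and (12),

$$\frac{\gamma t}{(C\Gamma t/\delta)^p}\le\frac{V_t}{U_t^p}\le C\,\frac\Gamma\delta\,H_t^{\nu/2}.$$

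This proves (c). ∎

### A.2 Proof of Lemma 2

Measure subsets of $(0,\infty)$ by $d\ell/\ell$, and let $X=\ln(\ell_1/\ell_0)$ be the measure of $[\ell_0,\ell_1]$.

Each interval serves a set of measure at most $\ln\kappa$. The intervals with $u\le\ell_0$ serve only points $\ell\le\kappa\ell_0$. At most $m$ intervals contain $\ell_0$. Those with $u>\ell_1$ serve no point of $[\ell_0,\ell_1]$. Hence the intervals contained in $[\ell_0,\ell_1]$ together serve a set of measure at least $X-(m+1)\ln\kappa$.

Take one of these intervals that serves a nonempty set, and put $r=u/w$. That set has measure

$$s=\ln\bigl(\kappa(1-2p/r)\bigr)\in[0,\ln\kappa].$$

The function $r\mapsto(1-2p/r)\,r^{-1/m}$ attains its maximum $1/\kappa^\star$ at $r=2p(m+1)$. Therefore

$$\frac{\ln r}{m}\ge s+\ln\frac{\kappa^\star}{\kappa}\ge s\,\frac{\ln\kappa^\star}{\ln\kappa},$$

where the second inequality uses $s\le\ln\kappa$.

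The interval itself has measure $\ln r$. No point is covered more than $m$ times, so these measures sum to at most $mX$. It follows that

$$X-(m+1)\ln\kappa\le\frac{\ln\kappa}{\ln\kappa^\star}\,X .$$

Since $\kappa<\kappa^\star$, this bounds $X$ in terms of $(m,p,\kappa)$ alone. ∎

### A.3 Proof of Lemma 3

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,4]$ with $0\le\chi'\le2$, such that $\chi(s)=0$ for $s\le-2$, $\chi(s)=2+s$ for $|s|\le1$, and $\chi(s)=4$ for $s\ge2$. Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac34,\frac54]$ and is supported in $(\frac12,2)$.

The function $\Psi(s,z)=\chi(s)\psi(\|z\|)$ is $C^\infty$, with bounded first and second derivatives. Take any $\mu>0$ with $\mu\sup\|\nabla^2\Psi\|\le M$ and $\mu\sup\|\nabla\Psi\|\le L$, and define

$$f(y,z)=\sum_n\mu R_n^\nu\,\Psi\Bigl(\frac y{W_n},\frac z{R_n}\Bigr).$$

The summands have disjoint supports, and the sum is locally finite. So $f$ is $C^\infty$ and nonnegative, and it vanishes at $z=0$.

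The assumption on $a_n$ gives $W_n\ge R_n$. Hence the Hessian of the $n$-th summand has norm at most $MR_n^{\nu-2}\le M$, and its gradient has norm at most $LR_n^{\nu-1}$. This proves (H1), and (H2) when $\nu=1$. On $\mathcal T_n$, we have $\psi(\|z\|/R_n)=1$ and $\psi'(\|z\|/R_n)=0$, so $f=\mu R_n^\nu\chi(y/W_n)$ and $\nabla_zf=0$. The three listed properties follow. ∎
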